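# Sharp Tail Conditions for Posterior Consistency with Competing Risks: Rectangular Mixture Hazards with a Random Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel mixtures of completely random measures are a standard prior for hazard rates. For the rectangular kernel with a random bandwidth, posterior consistency is known for suitable bounded Lipschitz hazards when the lifetime $T$ has a finite mean. We determine exactly how far this moment condition can be relaxed. We assume that the data are uncensored with a bounded density, and that the bandwidth is the only random hyperparameter. The mixing measures belong to a class containing the generalized gamma hierarchies used for competing risks. For the usual bandwidth priors, such as the gamma, log-normal and inverse gamma, the posterior is almost surely weakly consistent if and only if $\mathbb E\sqrt{T/\log(e+T)}<\infty$. Otherwise, along a subsequence, the estimated survival function tends to one at every time. Almost sure consistency holds for all bandwidth priors with zero in their support if and only if $\mathbb E\min(T,t)=O(\log t)$. We also find the exact conditions for consistency in probability, which are strictly weaker. Finally, a gamma hyperprior on the total mass parameter restores consistency whenever $T$ has a moment of some positive order.

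## 1. Introduction

Competing risks data consist of a survival time $T$ and a cause of failure $\Delta\in\{1,\dots,D\}$. A Bayesian nonparametric analysis typically models each cause-specific hazard as a kernel mixture and learns the bandwidth from the data. The bandwidth is shared by the whole time axis, so a single long survivor can alter the inference at early times. This paper determines how heavy the tail of $T$ can be before that effect destroys consistency.

### 1.1 Approaches to consistency of mixture hazards

Mixture hazards go back to Dykstra and Laud (1981) and Lo and Weng (1989). General kernels and mixing measures were treated by Ishwaran and James (2004) and James (2005). Del Sole, Lijoi and Prünster (2026), henceforth DLP, extend them to competing risks through the hierarchical completely random measures (hCRMs) of Camerlenghi et al. (2021).

The closest results to ours are Theorem 5 of De Blasi et al. (2009) and its hierarchical version, Theorem 4(b) of DLP. The latter concerns the rectangular kernel with a random bandwidth. It gives weak consistency if the true hazard is positive, bounded and Lipschitz, vanishes at the origin, and $\mathbb E T<\infty$. Both results verify the Kullback–Leibler condition of Schwartz (1965), which fails whenever $\mathbb ET=\infty$ (Remark 4). To our knowledge, no necessary condition is known for this prior, and no sufficient condition allowing an infinite mean.

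Inconsistency of natural nonparametric priors has been known since Diaconis and Freedman (1986), and Kim and Lee (2001) exhibit it for neutral to the right processes. Li et al. (2019) show that kernel mixtures often fail to learn a tail index. Here, by contrast, the tail ruins the estimate of the bulk of the distribution. Extreme observations also govern the consistency of likelihood cross-validation in kernel density estimation (Schuster and Gregory, 1981; Broniatowski et al., 1989). There they keep the bandwidth too large, whereas here they make it too small.

### 1.2 Exact tail conditions

Let $G$ be the prior on the bandwidth, with all other hyperparameters fixed as in Theorem 4(b) of DLP. Suppose the data are uncensored, with bounded density and survival function $S_0$. Each entry in the following table is necessary and sufficient for weak consistency of the posterior of the law of $(T,\Delta)$.

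| Bandwidth prior | In probability | Almost surely |
|---|---|---|
| All $G$ with $0$ in the support | $S_0(t)=O(\log t/t)$ | $\mathbb E\min(T,t)=O(\log t)$ |
| Any one regular $G$ (e.g. gamma, inverse gamma) | $S_0(t)=o(\sqrt{\log t/t})$ | $\mathbb E\sqrt{T/\log(e+T)}<\infty$ |
| Any one $G$ that is thin of order $\zeta>1$ | $S_0(t)=o(t^{-1/(1+\zeta)})$ | $\mathbb ET^{1/(1+\zeta)}<\infty$ |

Regular and thin priors are introduced in Definition 6. The first row gives the limit of the DLP theorem at its own level of generality. The second gives the limit for the priors used in practice. No smoothness or positivity of the hazards is required.

The second row has a simple heuristic explanation. Under bandwidth $\tau$, a lifetime of length $T$ contributes roughly $e^{-c\tau T}$ to the marginal likelihood, which favors small $\tau$. A bandwidth of order $1/n$ requires order $n$ latent clusters, each costing a factor $1/n$. The two effects balance when the largest lifetime is of order $n^2\log n$. The main work is to prove that the posterior is consistent whenever the bandwidth stays above order $1/n$, by however slowly growing a factor.

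### 1.3 Outline

Section 2 specifies the model and recalls its latent clustering structure. Section 3 reduces consistency to a property of the posterior of the bandwidth. Section 4 gives the tail conditions, a remedy, and examples. All proofs are in the Supplementary Material, whose items carry the prefix S.

## 2. Rectangular mixture hazards

### 2.1 Prior specification

Let $\tilde{\boldsymbol\mu}=(\tilde\mu_1,\dots,\tilde\mu_D)=\sum_j\boldsymbol s_j\delta_{x_j}$, where the points $(\boldsymbol s_j,x_j)$ form a Poisson process on $(\mathbb R_+^D\setminus\{0\})\times\mathbb R_+$ with intensity $\nu(d\boldsymbol s)\,dx$. Write $\bar\mu=\sum_\delta\tilde\mu_\delta$, and let $|\cdot|$ be the $\ell_1$ norm.

The bandwidth $\tau\sim G$ is independent of $\tilde{\boldsymbol\mu}$. Throughout, $G$ is a probability measure on $(0,\infty)$ with $G((0,\varepsilon])>0$ for all $\varepsilon>0$. This is implied by the assumption of De Blasi et al. (2009) that the support contains an interval $[0,L]$. The cause-specific hazards are
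$$
\tilde h_\delta(t)=\tilde\mu_\delta([t-\tau,t]\cap\mathbb R_+).
$$
Put $\tilde H_\delta(t)=\int_0^t\tilde h_\delta$, $\tilde S=\exp(-\sum_\delta\tilde H_\delta)$ and $\tilde F_\delta(t)=\int_0^t\tilde S\,d\tilde H_\delta$. These determine a random law $\tilde P$ for $(T,\Delta)$.

**Definition 1.** The measure $\nu$ is *admissible* if, for some $\alpha\in(0,1)$, $b>0$ and $C_0\ge1$,

- (L1) $\int|\boldsymbol s|^\alpha e^{b|\boldsymbol s|}\nu(d\boldsymbol s)<\infty$;
- (L2) $\nu(\boldsymbol s+(0,\varepsilon]^D)\ge C_0^{-1}\varepsilon^{C_0}e^{-C_0|\boldsymbol s|}$ for all $\boldsymbol s\in\mathbb R_+^D$ and $\varepsilon\in(0,1]$.

In the generalized gamma hCRM of DLP, the root measure $\tilde\mu_0$ has Lévy intensity $\rho_0(ds)\,\theta\,dx$. Given $\tilde\mu_0$, the $D$ components are independent with intensity $\rho(ds)\,\tilde\mu_0(dx)$. Here $\rho(ds)=s^{-1-\sigma}e^{-\beta s}ds/\Gamma(1-\sigma)$, and $\rho_0$ has the same form with parameters $\sigma_0,\beta_0$. Their kernel has height $\gamma$, which we absorb into the measures.

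**Proposition 2.** *For all $\sigma,\sigma_0\in[0,1)$ and $\beta,\beta_0,\gamma,\theta>0$, the generalized gamma hCRM multiplied by $\gamma$ has the above form with an admissible $\nu$.*

From now on $\nu$ is admissible. The image of $\nu$ under $\boldsymbol s\mapsto|\boldsymbol s|$ is then admissible with $D=1$. Our results therefore also cover the posterior computed from the survival times alone.

### 2.2 Weak consistency

The data $\mathcal D_n=(T_i,\Delta_i)_{i\le n}$ are uncensored and i.i.d. from a law $P_0$ with a **bounded density** $f_0(t,\delta)$. The true counterparts of $\tilde S,\tilde H_\delta,\tilde F_\delta$ are $S_0,H_{0\delta},F_{0\delta}$. We write $\mathbb E_0$ for expectation under the true law and $\Pi_n$ for the posterior.

**Definition 3.** The posterior is *consistent* almost surely (a.s.), or in probability, if $\Pi_n(\tilde P\notin U)\to0$ in that sense for every weak neighborhood $U$ of $P_0$. It *collapses* along a sequence of sample sizes if $\mathbb E[\tilde S(t)\mid\mathcal D_n]\to1$ along that sequence for every $t$.

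**Remark 4.** Let $g(t,\delta)=D^{-1}(1+t)^{-2}$, and let $\tilde f$ be the density of $\tilde P$. By the strong law, for almost every draw from the prior, $\sum_\delta\tilde H_\delta(t)$ grows linearly and $\tilde h_\delta(t)=O(1+t)$. Hence $\log(g/\tilde f)\ge ct-C$ for random constants $c,C>0$. If $\mathbb E_0T=\infty$, then
$$
\mathrm{KL}(f_0,\tilde f)=\mathrm{KL}(f_0,g)+\mathbb E_0\log(g/\tilde f)=\infty .
$$
So every law with infinite mean lies outside the Kullback–Leibler support.

### 2.3 Latent clustering and marginal likelihood

Let $T_{(n)}=\max_{i\le n}T_i$, $T_{\min}=\min_{i\le n}T_i$ and $Y(t)=\#\{i\le n:T_i>t\}$. Define
$$
K_\tau(x)=\int_x^{x+\tau}Y(t)\,dt,\qquad \Psi(u)=\int(1-e^{-u|\boldsymbol s|})\,\nu(d\boldsymbol s),\qquad \kappa_{\boldsymbol q}(u)=\int\boldsymbol s^{\boldsymbol q}e^{-u|\boldsymbol s|}\nu(d\boldsymbol s),
$$
where $\boldsymbol s^{\boldsymbol q}=\prod_\delta s_\delta^{q_\delta}$. The likelihood is $\mathcal L=\exp(-\int K_\tau\,d\bar\mu)\prod_i\tilde h_{\Delta_i}(T_i)$.

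For a partition $\pi=\{\pi_1,\dots,\pi_k\}$ of $\{1,\dots,n\}$, let $\boldsymbol q_j$ be the vector counting the causes in block $\pi_j$. Let $I_j=\mathbb R_+\cap\bigcap_{i\in\pi_j}[T_i-\tau,T_i]$. The marginal likelihood given $\tau$ is $m(\tau)=e^{-A(\tau)}Z(\tau)$, where
$$
A(\tau)=\int_0^\infty\Psi(K_\tau(x))\,dx,\qquad Z(\tau)=\sum_\pi\prod_{j=1}^k\int_{I_j}\kappa_{\boldsymbol q_j}(K_\tau(x_j))\,dx_j. \tag{1}
$$
The function $A$ is nondecreasing. Given $\tau$ and the data, the latent partition and locations $X_1,\dots,X_k$ have law proportional to the integrand of $Z(\tau)$. Given these as well,
$$
\tilde{\boldsymbol\mu}\overset{d}{=}\boldsymbol\mu^*+\sum_{j=1}^k\boldsymbol J_j\delta_{X_j}, \tag{2}
$$
with independent terms. Here $\boldsymbol\mu^*$ has intensity $e^{-K_\tau(x)|\boldsymbol s|}\nu(d\boldsymbol s)\,dx$, and $\boldsymbol J_j$ has law proportional to $\boldsymbol s^{\boldsymbol q_j}e^{-K_\tau(X_j)|\boldsymbol s|}\nu(d\boldsymbol s)$.

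This is the representation of James (2005) with vector-valued jumps; compare Theorems 5 and 7 of DLP. It follows by expanding $\prod_i\tilde h_{\Delta_i}(T_i)$ over atoms, applying the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4), and tilting the Poisson process exponentially. The treatment of an hCRM as a single vector-valued random measure is taken from Catalano and Del Sole (2025).

## 3. Posterior analysis of the bandwidth

The first result shows that, under any polynomial moment, consistency is decided by the posterior of $n\tau$.

**Theorem 5.**

(a) *There is a constant $C$, depending only on $\nu$, such that for all data, all $M>0$ and all $t\le n$,*
$$
\mathbb E[\tilde S(t)\mid\mathcal D_n]\ge e^{-CM}\,\Pi_n(n\tau\le M).
$$

(b) *Suppose $f_0$ is bounded and $\mathbb E_0T^p<\infty$ for some $p>0$. Then the posterior is consistent a.s., or in probability, if and only if $\Pi_n(n\tau\le M)\to0$ in the same sense for every $M$. The "only if" part needs no moment.*

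Part (a) says that a bandwidth of order $1/n$ creates a spurious cure fraction. For part (b), two ranges of bandwidths need different arguments.

- When $n\tau$ is at most a power of $\log n$, we show directly from (2) that the cumulative hazards behave like the Nelson–Aalen estimator. Working with posterior moments in this way is in the spirit of Kim and Lee (2001).
- For larger bandwidths, we isolate a factor due to the long lifetimes. It is common to the numerator and denominator of Bayes' formula and decreases in $\tau$. After absorbing it into $G$, we can use the testing argument of Schwartz (1965).

## 4. Tail conditions for consistency

### 4.1 Regular and thin bandwidth priors

**Definition 6.** The prior $G$ is *regular* if $-\log G([\varepsilon,2\varepsilon])=o(\varepsilon^{-1}\log\varepsilon^{-1})$ as $\varepsilon\to0$. In this case set $a_n=n^2\log n$. It is *thin of order* $\zeta>1$ if $-\log G([\varepsilon,2\varepsilon])\asymp\varepsilon^{-\zeta}$. In this case set $a_n=n^{1+\zeta}$.

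The uniform law on $(0,L)$ and all gamma, log-normal and inverse gamma laws are regular. An inverse gamma prior on $\tau^2$ is thin of order 2.

**Theorem 7.** *Let $f_0$ be bounded and let $G$ be regular or thin.*

(a) *The posterior is consistent a.s. if and only if $\sum_nS_0(a_n)<\infty$. If the series diverges, then a.s. the posterior collapses along a random subsequence.*

(b) *The posterior is consistent in probability if and only if $nS_0(a_n)\to0$. If $nS_0(a_n)\to\infty$, then $\mathbb E[\tilde S(t)\mid\mathcal D_n]\to1$ in probability for every $t$.*

The inverse of $n\mapsto n^2\log n$ is asymptotic to $\sqrt{2t/\log t}$, and that of $n\mapsto n^{1+\zeta}$ is $t^{1/(1+\zeta)}$. This gives the last two rows of the table.

### 4.2 Arbitrary bandwidth priors

The theorems of De Blasi et al. and DLP place no quantitative restriction on $G$. At that level of generality, the first moment can be relaxed by a logarithm and no more.

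**Theorem 8.** *Let $f_0$ be bounded.*

(a) *The posterior is consistent a.s. for every $G$ if and only if $\mathbb E_0\min(T,t)=O(\log t)$ as $t\to\infty$.*

(b) *The posterior is consistent in probability for every $G$ if and only if $tS_0(t)=O(\log t)$.*

*If either condition fails, there is a $G$ with a positive density on $(0,1]$ for which the posterior a.s. collapses along a subsequence. When the condition in (b) fails, the subsequence can be taken nonrandom.*

Thin priors tolerate heavier tails, but no choice of $G$ tolerates all of them.

**Proposition 9.** *For every $G$ there is a $P_0$ at which the posterior a.s. collapses along the whole sequence. Its hazard can be taken bounded, Lipschitz, positive on $(0,\infty)$ and zero at the origin.*

Thus the moment condition cannot simply be deleted from Theorem 4(b) of DLP, whatever the bandwidth prior.

### 4.3 A random total mass

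In their Section 6.1, DLP note that a gamma hyperprior on $\theta$ is conjugate. This hyperprior also protects against polynomial tails.

**Proposition 10.** *Replace $\nu$ by $\theta\nu$, where $\theta$ has a gamma prior independent of $\tau$. If $f_0$ is bounded and $\mathbb E_0T^p<\infty$ for some $p>0$, then the posterior is consistent a.s. for every $G$.*

The negative results above concern fixed $\theta$. They do not apply to the numerical work of DLP, which uses other kernels and a hyperprior on $\theta$.

### 4.4 Examples with generalized gamma mixtures

Take any generalized gamma hCRM as in Proposition 2, and let $S_0(t)=(1+t^2)^{-\xi/2}$ with $\xi>0$. The hazard $\xi t/(1+t^2)$ meets all the regularity conditions of DLP, whose theorem covers $\xi>1$.

By Theorem 8, consistency holds for every $G$ exactly when $\xi\ge1$. For a regular $G$, Theorem 7 gives three regimes.

- If $\xi>1/2$, the posterior is consistent a.s.
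- If $\xi=1/2$, it is consistent in probability, yet it a.s. collapses along a subsequence.
- If $\xi<1/2$, the estimated survival function tends to one in probability at every time.

The middle regime also contains the Lévy distribution, which is the law of the first passage time of a driftless Brownian motion.

---

# Supplementary Material

Constants $c,C>0$ are nonrandom, may change from line to line, and never depend on $n$ or $\tau$. "Eventually" means a.s. for all large $n$. We write $\|f_0\|=\sup_t\sum_\delta f_0(t,\delta)$.

## S1. Preliminary technical lemmas

By (L1), $\Psi$ is strictly increasing and concave on $[-b/2,\infty)$, with bounded derivative. Moreover, for $u\ge0$ and integers $l\ge1$,
$$
\Psi(u)\le C\min(u,u^\alpha),\qquad\int|\boldsymbol s|^le^{b|\boldsymbol s|/4}\nu(d\boldsymbol s)\le C^l\,l!. \tag{S1}
$$
Since $K_\tau(x)\le\tau Y(x)\le n\tau$, we also have
$$
A(\tau)\le C\tau\sum_{i\le n}T_i. \tag{S2}
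$$
Finally, $P_0(T_{\min}<n^{-3})\le\|f_0\|n^{-2}$, so eventually $T_{\min}\ge n^{-3}$.

**Lemma S1.** *Let $\boldsymbol q\ne0$ be a vector of nonnegative integers, let $u\ge0$, and put $\omega(\boldsymbol q)=\prod_\delta(q_\delta/e)^{q_\delta}$. Let $\boldsymbol J$ have law proportional to $\boldsymbol s^{\boldsymbol q}e^{-u|\boldsymbol s|}\nu(d\boldsymbol s)$. With $C$ depending only on $\nu$:*

(a) $(u+C)^{-|\boldsymbol q|-C}\omega(\boldsymbol q)\le\kappa_{\boldsymbol q}(u)\le C^{|\boldsymbol q|}|\boldsymbol q|!$;

(b) $\mathbb E|\boldsymbol J|\le C|\boldsymbol q|$;

(c) *for $u\ge2$ and $0<\lambda\le1/2$,*
$$
\mathbb E|u\boldsymbol J-\boldsymbol q|\le\Big(\lambda+\frac{C}{\lambda u}\Big)|\boldsymbol q|+\frac{C\log u}{\lambda}.
$$

*Proof.* (a) The upper bound follows from (S1). For the lower bound, put $v=u+C_0$ and integrate over the box $\boldsymbol q/v+(0,1/v]^D$. By (L2),
$$
\kappa_{\boldsymbol q}(u)\ge\prod_\delta(q_\delta/v)^{q_\delta}\;e^{-u|\boldsymbol q|/v-D}\;C_0^{-1}v^{-C_0}e^{-C_0|\boldsymbol q|/v}=C_0^{-1}e^{-D}v^{-|\boldsymbol q|-C_0}\omega(\boldsymbol q).
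$$

(b) The derivative of $\mathbb E|\boldsymbol J|$ in $u$ is $-\mathrm{Var}|\boldsymbol J|$, so we may take $u=0$. By convexity, $\omega(\boldsymbol q)\ge(|\boldsymbol q|/(eD))^{|\boldsymbol q|}$. Hence (S1) and (a) give $\mathbb Ee^{b|\boldsymbol J|/4}\le C^{|\boldsymbol q|}$. Apply Jensen's inequality.

(c) Let $\phi(\boldsymbol y)=\boldsymbol y^{\boldsymbol q}e^{-|\boldsymbol y|+\lambda|\boldsymbol y-\boldsymbol q|}$. For $|z|\le1/2$ and $q\ge0$,
$$
\sup_{y\ge0}y^qe^{-y+z(y-q)}=(q/e)^qe^{q\{-z-\log(1-z)\}}\le(q/e)^qe^{z^2q}.
$$
Taking $z=\pm\lambda$ in each coordinate gives $\phi\le\omega(\boldsymbol q)e^{\lambda^2|\boldsymbol q|}$. For $|\boldsymbol y|\le1$ we also have $\phi(\boldsymbol y)\le|\boldsymbol y|e^{|\boldsymbol q|/2}\le e^{2D}|\boldsymbol y|\,\omega(\boldsymbol q)$, because $q\log q-3q/2\ge-2$.

Thus $\phi(\boldsymbol y)\le e^{2D}|\boldsymbol y|\,\omega(\boldsymbol q)e^{\lambda^2|\boldsymbol q|}$ for all $\boldsymbol y$. By (a),
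$$
\mathbb Ee^{\lambda|u\boldsymbol J-\boldsymbol q|}=\frac{\int\phi(u\boldsymbol s)\,\nu(d\boldsymbol s)}{u^{|\boldsymbol q|}\kappa_{\boldsymbol q}(u)}\le Cu\,(u+C)^C\exp\{(\lambda^2+C/u)|\boldsymbol q|\}.
$$
Jensen's inequality completes the proof. ∎

The next lemma is deterministic and underlies the collapse results.

**Lemma S2.** *If $0<\varepsilon'\le\varepsilon\le\tau$, then*
$$
\frac{m(\tau)}{\int m\,dG}\le\frac{e^{-\{A(\tau)-A(\varepsilon)\}}}{G([\varepsilon',\varepsilon])}\left\{\frac{C(n+T_{(n)})(1+n\varepsilon)^C}{\min(\varepsilon',T_{\min})}\right\}^n .
$$

*Proof.* Replacing $K_\tau$ by $0$ in $Z(\tau)$ increases it and gives the prior mean of $\prod_i\tilde h_{\Delta_i}(T_i)$. Put $\lambda=bn/\{2(n+T_{(n)})\}$ and use $z^n\le(n/\lambda)^ne^{\lambda z}$. Then
$$
Z(\tau)\le\mathbb E\big[\bar\mu([0,T_{(n)}])^n\big]\le(n/\lambda)^ne^{C\lambda T_{(n)}}\le\{C(n+T_{(n)})\}^n .
$$
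For $\tau'\in[\varepsilon',\varepsilon]$ we have $A(\tau')\le A(\varepsilon)$. Keeping only the partition into singletons and using Lemma S1(a) gives
$$
Z(\tau')\ge\{c\min(\varepsilon',T_{\min})(1+n\varepsilon)^{-C}\}^n .
$$
Integrate over $\tau'$ and take the ratio. ∎

Suppose now that $\mathbb E_0T^p<\infty$, where we may assume $p\le1$. Set
$$
\tau_n=(\log n)^{4/p}/n,\qquad\mathcal E=\mathbb E_0\log f_0(T,\Delta).
$$
The variable $\log f_0(T,\Delta)$ is integrable. Indeed, it is bounded above, $\log(f_0/g)$ has an integrable negative part, and $\log g$ is integrable, with $g$ as in Remark 4. By the strong law, eventually
$$
\sum_{i\le n}T_i^p\le Cn,\qquad\text{so that}\qquad Y(t)\le Cnt^{-p}\ \text{ for all }t>0,\qquad\sum_{i\le n}T_i\le Cn^{1/p}. \tag{S3}
$$
Let $Z_{\ge k}(\tau)$ be the part of the sum $Z(\tau)$ over partitions with at least $k$ blocks.

**Lemma S3.** *Let $f_0$ be bounded and $\mathbb E_0T^p<\infty$. For all $M,\eta>0$ there are nonrandom $c_M\in(0,1)$ and $\varepsilon_\eta\in(0,1]$ such that, eventually:*

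(a) $\log Z_{\ge k}(\tau)\le k\log\tau+Cn\log\log n$ *for all $k$ and all $\tau\le\tau_n$;*

(b) $Z(\tau)\le\tau^{c_Mn}$ *for all $\tau\le M/n$;*

(c) $\log Z(\tau)\ge-Cn-Cn(n\tau)^{-p/2}\log n$ *for all $\tau\in[2/n,1]$;*

(d) $\log Z(\tau)\ge n(\mathcal E-\eta)$ *for all $\tau\in[\tau_n,\varepsilon_\eta]$. This bound holds already for the term of a single partition with at most $Cn/\log^2n$ blocks.*

*Proof.* (a) Given $T_i$, the number of other observations within distance $\tau_n$ of $T_i$ is binomial with mean at most $2\|f_0\|n\tau_n$. By Chernoff's bound and the Borel–Cantelli lemma, eventually every $T_i$ has at most $Q=C(\log n)^{4/p}$ observations within that distance.

If a partition has nonzero weight, the times in each block lie within distance $\tau$ of each other. A partition is determined by the map sending $i$ to the least index in its block. So there are at most $Q^n$ such partitions, and their blocks have size at most $Q$. By Lemma S1(a), a block has weight at most $\tau(CQ)^{|\boldsymbol q_j|}$. Hence $Z_{\ge k}(\tau)\le\tau^k(CQ^2)^n$.

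(b) Let $\mathcal N(\ell)$ be the number of cells $[j\ell,(j+1)\ell)$, $j\ge0$, that contain an observation. For $\ell=M/n$, the cell probabilities satisfy $np_j\le M\|f_0\|$. Therefore
$$
\mathbb E_0\mathcal N(M/n)=\sum_j\{1-(1-p_j)^n\}\ge\sum_j\frac{np_j}{1+np_j}\ge\frac n{1+M\|f_0\|}=:8c_Mn .
$$
Changing one observation changes $\mathcal N$ by at most one. By the bounded differences inequality, eventually $\mathcal N(M/n)\ge4c_Mn$.

For $\tau\le M/n$ a block meets at most two cells, so every partition of nonzero weight has at least $2c_Mn$ blocks. Now apply (a), noting that $c_M\log(1/\tau)\ge C\log\log n$ for large $n$.

(c) Let $\tau\in[2/n,1]$ and $\tau/2\le\ell\le\tau-n^{-3}$. Consider the partition of the sample induced by the cells of width $\ell$. Taking $t=\sqrt{n\ell}$ in (S3) gives
$$
\mathcal N(\ell)\le t/\ell+1+Y(t)\le Cn(n\tau)^{-p/2}. \tag{S4}
$$
For a cell with $j\ge1$, the interval of admissible locations contains $[(j+1)\ell-\tau,j\ell]$. For $j=0$ it contains $[0,T_{\min}]$. Eventually all these intervals have length at least $n^{-3}$.

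If $x$ is admissible for the block containing $i$, then $K_\tau(x)\le\tau Y(T_i-\tau)\le n$. Keeping only this partition in (1), Lemma S1(a) yields
$$
\frac{\log Z(\tau)}n\ge\sum_{j,\delta}\frac{q_{j\delta}}n\log\frac{q_{j\delta}}{n\ell}+\log\frac\ell\tau-1-\frac1n\sum_i\log\Big\{\frac C{n\tau}+\frac{Y(T_i-\tau)}n\Big\}-\frac{C\mathcal N(\ell)\log n}n. \tag{S5}
$$
The first term is the normalized log-likelihood of the histogram. It is therefore at least $n^{-1}\sum_i\log f(T_i,\Delta_i)$ for every density $f$ that is constant in $t$ on each cell.

Take $\ell=\tau/2$ and let $f$ be the cell average of $g$, so that $f(t,\delta)\ge D^{-1}(2+t)^{-2}$. By (S3), the first term is at least $-C$. The next three terms are also bounded below, and (S4) bounds the last.

(d) It suffices to prove the bound with $C\eta$ in place of $\eta$, for $\eta\le1/4$. For an integer $r$, let $f^{(r)}$ be the average of $f_0$ over cells of width $1/r$. As for $f_0$, $\log f^{(r)}$ is integrable, and $\mathbb E_0\log f^{(r)}=\sum_\delta\int f^{(r)}\log f^{(r)}$.

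We have $f^{(r)}\to f_0$ almost everywhere. Apply Fatou's lemma to $x\log x\ge-1/e$, at $x=f^{(r)}/f^{(1)}$, under the probability density $f^{(1)}$. This gives $\liminf_r\mathbb E_0\log f^{(r)}\ge\mathcal E$. Fix $r$ with $\mathbb E_0\log f^{(r)}>\mathcal E-\eta$.

If $\varepsilon_\eta$ is small, then for each $\tau\le\varepsilon_\eta$ there is $\ell\in[(1-2\eta)\tau,(1-\eta)\tau]$ with $1/(r\ell)$ an integer. The density $f^{(r)}$ is constant on the cells of width $\ell$. By the strong law, the first term of (S5) eventually exceeds $\mathcal E-\eta$, simultaneously for all these $\tau$. The second term is at least $-4\eta$.

By the Glivenko–Cantelli theorem, eventually the expression in braces is at most $S_0(T_i)+2\|f_0\|\varepsilon_\eta$, for all $i$ and all $\tau\in[\tau_n,\varepsilon_\eta]$. The variable $S_0(T)$ is uniform on $(0,1)$, and $\int_0^1\log u\,du=-1$. So for small $\varepsilon_\eta$ the third and fourth terms together are eventually at least $-\eta$. Finally, (S4) gives $\mathcal N(\ell)\le Cn/\log^2n$, so the last term tends to zero. ∎

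## S2. Proofs

### Proof of Proposition 2

Let $\rho_\gamma$ be the image of $\rho$ under $s\mapsto\gamma s$. Let $P_v$ be the law at time $v$ of the driftless subordinator with Lévy measure $\rho_\gamma$. Theorem 2.3 of Catalano and Del Sole (2025), applied on each unit interval, states that the hCRM has jointly independent increments, with
$$
\nu=\theta\int_0^\infty P_v^{\otimes D}\,\rho_0(dv),\qquad\Psi(u)=\theta\,\psi_0(D\psi(\gamma u)).
$$
Here $\psi,\psi_0$ are the Laplace exponents of $\rho,\rho_0$.

Since $\beta,\beta_0>0$, conditioning on $\tilde\mu_0$ shows that $\mathbb Ee^{2b\bar\mu([0,1])}<\infty$ for small $b$. This gives the part of (L1) over $|\boldsymbol s|>1$. Also, $\nu(|\boldsymbol s|>\varepsilon)\le2\Psi(1/\varepsilon)=O(\varepsilon^{-\alpha'})$ as $\varepsilon\to0$, for every $\alpha'>\sigma\sigma_0$. So (L1) holds for any $\alpha\in(\sigma\sigma_0,1)$.

For (L2), note that $\rho_\gamma$ has density at least $ce^{-Cs}$ and a finite first moment $\bar\rho$. Let $v\in[\varepsilon/(8\bar\rho),\varepsilon/(4\bar\rho)]$. Up to time $v$, the number of jumps with size in $(s+\varepsilon/4,s+\varepsilon/2]$ is Poisson with mean between $c\varepsilon^2e^{-Cs}$ and $1$. So it equals one with probability at least $c\varepsilon^2e^{-Cs}$.

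The sum of the other jumps is independent of this number and has mean at most $\varepsilon/4$. It is thus at most $\varepsilon/2$ with probability at least $1/2$. Hence $P_v((s,s+\varepsilon])\ge c\varepsilon^2e^{-Cs}$. The range of $v$ has $\rho_0$-mass bounded below, uniformly in $\varepsilon\le1$, and (L2) follows. ∎

### Proof of Theorem 5

**Part (a) and necessity in (b).** We have $\sum_\delta\tilde H_\delta(t)\le\tau\bar\mu([0,t])$. By (2) and Lemma S1(b), the right side has mean at most $C\tau(t+n)$ given $\tau$ and the data. Jensen's inequality proves (a).

If the posterior is consistent, then $\mathbb E[\tilde S(t)\mid\mathcal D_n]\to S_0(t)$. So $\Pi_n(n\tau\le M)\le e^{CM}S_0(t)+o(1)$ for every $t$, and we let $t\to\infty$.

**Sufficiency in (b).** We show that, for every weak neighborhood $U$ of $P_0$,
$$
\lim_{M\to\infty}\limsup_{n\to\infty}\Pi_n(\tilde P\notin U,\ n\tau>M)=0\quad\text{a.s.} \tag{S6}
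$$
The almost sure claim is then immediate. The claim in probability follows by taking expectations and using the reverse Fatou lemma.

*Step 1: bandwidths in $(M/n,\tau_n]$.* Put $v=n\tau$, and let $k$ be the number of latent blocks. By Lemma S3(a) and (c), eventually, for all $k_0$,
$$
\log\Pi_n(k\ge k_0\mid\tau)\le-\tfrac12k_0\log n+Cn\log\log n+Cnv^{-p/2}\log n .
$$
Choose $k_0$ to be a large multiple of $n(v^{-p/2}+\log\log n/\log n)$. The probability is then at most $1/n$, so $\mathbb E[k\mid\tau,\mathcal D_n]\le k_0+1$. Since $\log v\le C\log\log n$,
$$
\frac{\log v}n\,\mathbb E[k\mid\tau,\mathcal D_n]\le Cv^{-p/2}\log v+C\frac{(\log\log n)^2}{\log n}. \tag{S7}
$$

Fix $\delta$, and fix $t$ with $S_0(t)>0$. With $\chi(x)=\min\{1,(t-x)_+/\tau\}$, we have $\tilde H_\delta(t)=\tau\int\chi\,d\tilde\mu_\delta$. By the Glivenko–Cantelli theorem, $K_\tau(x)/v\to S_0(x)$ uniformly in $x$ and in $\tau\le\tau_n$. So for $M\ge4/S_0(t)$, eventually
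$$
2\le vS_0(t)/2\le K_\tau(x)\le v\qquad\text{for all }x\le t .
$$

In (2), the contribution of $\boldsymbol\mu^*$ to $\tilde H_\delta(t)$ has mean at most $Ct\tau_n$. We compare the contribution of the fixed atoms with
$$
\hat H=\sum_j\chi(X_j)\frac{\tau q_{j\delta}}{K_\tau(X_j)} .
$$
Apply Lemma S1(c) with $u=K_\tau(X_j)$ for each $X_j\le t$. Given the latent variables, and for any $\lambda\le1/2$, the mean of $|\tilde H_\delta(t)-\hat H|$ is at most
$$
C_t\Big(\tau_n+\lambda+\frac1{\lambda M}+\frac{k\log v}{\lambda n}\Big).
$$

The location attached to observation $i$ lies in $[T_i-\tau_n,T_i]$. Therefore, uniformly over $\tau$ and the latent variables,
$$
\hat H=\frac1n\sum_i\frac{\mathbf 1\{T_i\le t,\Delta_i=\delta\}}{S_0(T_i)}+o(1)\longrightarrow H_{0\delta}(t)\quad\text{a.s.}
$$
Use (S7), and let $n\to\infty$, $M\to\infty$ and $\lambda\to0$ in this order. We obtain
$$
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{M/n<\tau\le\tau_n}\mathbb E\big[\,|\tilde H_\delta(t)-H_{0\delta}(t)|\ \big|\ \tau,\mathcal D_n\big]=0\quad\text{a.s.}
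$$

Convergence of all cumulative hazards at the rational $t$ with $S_0(t)>0$ implies weak convergence to $P_0$. Indeed, $\tilde F_\delta=\int\tilde S\,d\tilde H_\delta$, the limits are continuous, and $S_0$ takes arbitrarily small values at such $t$. So $U$ contains a set defined by finitely many conditions $|\tilde H_\delta(t)-H_{0\delta}(t)|<\xi$. Markov's inequality gives (S6) restricted to $\tau\le\tau_n$.

*Step 2: bandwidths above $\tau_n$.* It suffices to show that $\Pi_n(V,\ \tau>\tau_n)\to0$ a.s. for each set $V=\{|\tilde F_\delta(t)-F_{0\delta}(t)|>\xi\}$. Put $B=(\log n)^{2/p}$, which exceeds $t$ for large $n$, and
$$
W(\tau)=\exp\Big\{-\int_B^\infty\Psi(K_\tau(x))\,dx\Big\}.
$$
This function is positive and nonincreasing, and it depends only on the observations exceeding $B$. Let $G_n$ be the probability measure proportional to $\mathbf 1\{\tau>\tau_n\}W(\tau)\,G(d\tau)$.

For the denominator of Bayes' formula, fix $\eta>0$. By (S1), $\int_0^B\Psi(K_\tau)\le CBn^\alpha=o(n)$ for $\tau\le1$. So Lemma S3(d) gives, eventually,
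$$
m(\tau)\ge W(\tau)\,e^{n(\mathcal E-2\eta)},\qquad\tau\in(\tau_n,\varepsilon_\eta]. \tag{S8}
$$
Because $W$ is nonincreasing, $G_n((\tau_n,\varepsilon_\eta])\ge G((\tau_n,\varepsilon_\eta])$. The right side tends to $G((0,\varepsilon_\eta])>0$.

For the numerator, let $\mathcal L^B$ and $\mathcal L_0^B$ be the likelihoods of the sample censored at $B$, under $\tilde P$ and $P_0$. Both $\mathcal L^B$ and $V$ depend only on $\tau$ and the restriction of $\tilde{\boldsymbol\mu}$ to $[0,B]$. With $r=Y(B)$ and $\lambda=b/\{2(1+T_{(n)})\}$,
$$
\begin{aligned}
\mathcal L&\le\mathcal L^B\;\bar\mu([0,T_{(n)}])^r\exp\Big\{-\int_{(B,\infty)}K_\tau\,d\bar\mu\Big\}\\
&\le\mathcal L^B\,(n/\lambda)^r\,e^{b\bar\mu([0,B])/2}\exp\Big\{-\int_{(B,\infty)}\big(K_\tau-\lambda\mathbf 1_{[0,T_{(n)}]}\big)\,d\bar\mu\Big\}.
\end{aligned}
$$
Under the prior, given $\tau$, the last factor is independent of the others. Its mean is at most $W(\tau)e^{C\lambda T_{(n)}}\le CW(\tau)$, since $\Psi'$ is bounded on $[-b/2,\infty)$.

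By (S3), $r\le Cn/\log^2n$ and $(n/\lambda)^r=e^{o(n)}$. By the strong law and the integrability of $\log f_0$,
$$
\mathcal L_0^B\le\prod_{T_i\le B}f_0(T_i,\Delta_i)=e^{n\mathcal E+o(n)} .
$$
Consequently, uniformly in $\tau$,
$$
\mathbb E[\mathbf 1_V\mathcal L\mid\tau]\le e^{n\mathcal E+o(n)}W(\tau)R(\tau),\qquad R(\tau)=\mathbb E\Big[\mathbf 1_V\frac{\mathcal L^B}{\mathcal L_0^B}e^{b\bar\mu([0,B])/2}\Bigm|\tau\Big], \tag{S9}
$$
where the expectations are over the prior, with the data fixed.

Let $\mathcal A_n$ be the event that the empirical version of $F_{0\delta}(t)$ is within $\xi/2$ of its true value. It holds eventually and is determined by the censored sample. Under any law in $V$, its probability is at most $2e^{-n\xi^2/2}$ by Hoeffding's inequality. Fubini's theorem then gives
$$
\mathbb E_0[\mathbf 1_{\mathcal A_n}R(\tau)]\le2e^{CB-n\xi^2/2}\qquad\text{for every }\tau .
$$

The measure $G_n$ depends on the data. However, given the censored sample, the $r$ observations exceeding $B$ are i.i.d. from $P_0(\cdot\mid T>B)$. So the conditional mean of $G_n$ is one of at most $n+1$ nonrandom probability measures, indexed by $r$. Summing over them,
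$$
\mathbb E_0\Big[\mathbf 1_{\mathcal A_n}\int R\,dG_n\Big]\le2(n+1)e^{CB-n\xi^2/2}.
$$
By Markov's inequality and the Borel–Cantelli lemma, eventually $\int R\,dG_n\le e^{-n\xi^2/4}$. Combining this with (S8) and (S9),
$$
\Pi_n(V,\ \tau>\tau_n)\le\exp\{2\eta n-n\xi^2/4+o(n)\}.
$$
Taking $\eta<\xi^2/8$ completes the proof. ∎

### Proof of Theorem 7

**Sufficiency.** Either tail condition implies $\mathbb E_0T^p<\infty$ for some $p>0$. We first check that
$$
\sum_{i\le n}T_i=o(a_n), \tag{S10}
$$
a.s. in case (a) and in probability in case (b). We use that $a_n/n^2$ is nondecreasing.

In case (a), let $n(T)=\min\{n\ge2:a_n\ge T\}$, which has finite mean. Since $\sum_{n\ge l}1/a_n\le2l/a_l$ for $l\ge2$,
$$
\sum_{n\ge2}\mathbb E_0[T\mathbf 1\{T\le a_n\}]/a_n\le2\,\mathbb E_0n(T)<\infty .
$$
Eventually $T_n\le a_n$, so Kronecker's lemma gives (S10).

In case (b), $P_0(T_{(n)}>a_n)\to0$. Using $a_{l+1}-a_l\le Ca_l/l$,
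$$
\mathbb E_0\min(T,a_n)\le a_2+C\sum_{l=2}^{n-1}\frac{a_l}{l^2}\,lS_0(a_l)=o(a_n/n),
$$
and Markov's inequality gives (S10).

Fix $M$ and let $L\ge2$. By (S2), (S10) and Lemma S3(c),
$$
\log\int m\,dG\ge\log G([L/n,2L/n])-CL^{-p/2}n\log n-o(a_n/n),
$$
with $C$ independent of $L$. By Lemma S3(b),
$$
\int_{(0,M/n]}m\,dG\le(M/n)^{c_Mn}\,G((0,M/n]).
$$

If $G$ is regular, these bounds give
$$
\log\Pi_n(n\tau\le M)\le-\{c_M-CL^{-p/2}-o(1)\}\,n\log n .
$$
If $G$ is thin, summing over dyadic intervals gives $G((0,M/n])\le e^{-c(n/M)^\zeta}$. Hence
$$
\log\Pi_n(n\tau\le M)\le-\{cM^{-\zeta}-CL^{-\zeta}-o(1)\}\,n^\zeta .
$$
In both cases, take $L$ large and apply Theorem 5(b).

**Necessity.** No moment is assumed here. Fix $L,r>0$ and choose $t_L$ with $3LS_0(t_L)<1$. Eventually, for $x\in[t_L,T_{(n)}-3L/n]$,
$$
K_{3L/n}(x)\le1,\qquad K_{3L/n}(x)-K_{2L/n}(x)\ge L/n .
$$
By concavity of $\Psi$, eventually $T_{(n)}\ge ra_n$ implies
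$$
A(3L/n)-A(2L/n)\ge\Psi'(1)\,LT_{(n)}/(2n).
$$
Lemma S2, with $\varepsilon'=L/n$ and $\varepsilon=2L/n$, then gives
$$
\log\Pi_n(n\tau\ge3L)\le-\frac{\Psi'(1)LT_{(n)}}{2n}+5n\log T_{(n)}-\log G([L/n,2L/n]).
$$

For large $n$ we have $T_{(n)}\ge ra_n\ge rn^2\log n$. Since $(\log x)/x$ decreases for $x\geq e$, this gives $n\log T_{(n)}\le3T_{(n)}/(rn)$. The last term is at most $C(1+L^{-\zeta})a_n/n$ for large $n$, where we put $\zeta=1$ for regular $G$. So eventually
$$
T_{(n)}\ge ra_n\quad\Longrightarrow\quad\log\Pi_n(n\tau\ge3L)\le-\frac{T_{(n)}}n\Big\{\frac{\Psi'(1)L}2-\frac{C(1+L^{-\zeta})}r\Big\}, \tag{S11}
$$
with $C$ independent of $L$ and $r$.

If $nS_0(a_n)\not\to0$, then $P_0(T_{(n)}\ge a_n)\not\to0$. Take $r=1$ and $L$ large in (S11). Then $\Pi_n(n\tau\le3L)$ does not tend to zero in probability, so consistency in probability fails by Theorem 5.

Conversely, for any $L>0$ the expression in braces in (S11) is positive when $r$ is large. By Theorem 5(a), a.s. the posterior therefore collapses along every subsequence on which $T_{(n)}/a_n\to\infty$.

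For integers $r$ we have $ra_n\le a_{rn}$. If $\sum_nS_0(a_n)=\infty$, then by monotonicity $\sum_nS_0(ra_n)=\infty$ for every $r$. The second Borel–Cantelli lemma gives $\limsup_nT_{(n)}/a_n=\infty$ a.s., which proves (a). If $nS_0(a_n)\to\infty$, then $nS_0(ra_n)\to\infty$ for every $r$. So $T_{(n)}/a_n\to\infty$ in probability, and (S11) with Theorem 5(a) gives the last claim of (b). ∎

### Proof of Theorem 8

**Sufficiency.** Since $tS_0(t)\le\mathbb E_0\min(T,t)$, either condition implies $\mathbb E_0T^{1/2}<\infty$. By Theorem 5(b), it suffices to show that $\Pi_n(n\tau\le M)\to0$ for each fixed $M$.

Define the nonrandom number $d_n$ by
$$
e^{-nd_n}=\int_{(0,M/n]}\tau^{c_Mn}\,G(d\tau).
$$
For large $n$ we have $\frac12c_M\log n\le d_n<\infty$. By Lemma S3(c), there is $L\ge2$ such that eventually $\log Z(\tau)\ge-nd_n/4$ for all $\tau\in[L/n,1]$.

Let $\varepsilon_n$ be the least $\varepsilon$ with $G([L/n,\varepsilon])\ge e^{-n}$. It is defined for large $n$, and it tends to zero because $0$ is in the support of $G$. Use Lemma S3(b) in the numerator of Bayes' formula and restrict the denominator to $[L/n,\varepsilon_n]$. Eventually,
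$$
\log\Pi_n(n\tau\le M)\le A(\varepsilon_n)+n-\tfrac34nd_n\le A(\varepsilon_n)-\tfrac12nd_n. \tag{S12}
$$

*Case (b).* Fix $R\ge1$. For large $n$, $P_0(T_{(n)}>Rn\log n)\le C/R$. By (S1) and Jensen's inequality,
$$
\mathbb E_0\int_0^{Rn\log n}\Psi(K_{\varepsilon_n}(x))\,dx\le C\int_0^{Rn\log n}\Big(\frac{\varepsilon_nn\log n}x\Big)^\alpha dx\le C\varepsilon_n^\alpha R^{1-\alpha}\,n\log n .
$$
Since $K_{\varepsilon_n}$ vanishes beyond $T_{(n)}$, it follows that $A(\varepsilon_n)/(n\log n)\to0$ in probability. Now apply (S12).

*Case (a).* By (S2) and (S12), it is enough to show, for a suitable $c_1>0$, that a.s. only finitely many $n$ satisfy
$$
\frac1n\sum_{i\le n}T_i\ge c_1\frac{d_n}{\varepsilon_n}. \tag{S13}
$$
Group the sample sizes into ranges $\mathcal R_s=\{n:2^s\le\log n<2^{s+1}\}$, considering only large $s$. Let $e_s=\max_{\mathcal R_s}\varepsilon_n\le1$. Let $k_s$ be the least integer $k\ge0$ with $\min_{\mathcal R_s}d_n\le2^{s+k}$, and put $x_s=2^{-k_s}e_s$.

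We have $d_n\ge\frac12c_M2^{s+k_s}$ on $\mathcal R_s$. So the right side of (S13) is at least $y=c\,2^s/x_s$ there. Put $N=\exp(2^{s+1})$. If $n\le N$ and $\sum_{i\le n}T_i\ge yn$, then also $\sum_{i\le n}\min(T_i,yN)\ge yn$.

Apply Doob's maximal inequality to the reverse martingale of truncated sample means. The probability that (S13) holds for some $n\in\mathcal R_s$ is at most
$$
\frac{\mathbb E_0\min(T,yN)}y\le\frac{C\log(yN)}y\le Cx_s\{1+\log(1/x_s)\}\le C\sqrt{x_s}.
$$

It remains to prove that $\sum_s\sqrt{x_s}<\infty$. The idea is that prior mass on bandwidths that are too small at one sample size becomes usable at later ones.

Suppose $k_s=k$, and pick $n\in\mathcal R_s$ with $d_n\le2^{s+k}$. Let $u=\exp(-2^{s+k+1}/c_M)$. Bandwidths below $u$ contribute at most $\exp(-2n2^{s+k})$ to $e^{-nd_n}$. Therefore
$$
G([u,M/n])\ge\tfrac12\exp(-n2^{s+k}).
$$
There is an integer $j_0$, depending only on $c_M$ and $L$, such that $\log n'\ge2^{s+k+j_0}$ implies both $L/n'\le u$ and $n'\ge n2^{s+k}+1$. For such $n'$ we get $\varepsilon_{n'}\le M/n$. Thus
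$$
k_s=k\quad\Longrightarrow\quad e_{s'}\le M\exp(-2^s)\ \text{ for all }s'\ge s+k+j_0 .
$$

List the indices with $k_s=k$ as $s_1<s_2<\cdots$. Then $e_{s_{i+k+j_0}}\le M\exp(-2^i)$, and so
$$
\sum_{s:\,k_s=k}\sqrt{x_s}\le2^{-k/2}\Big(k+j_0+\sqrt M\sum_{i\ge1}e^{-2^{i-1}}\Big).
$$
The right side is summable in $k$, and the Borel–Cantelli lemma concludes.

**Necessity.** Suppose the condition in (a) or in (b) fails. We claim that, for every $R\ge1$ and $j\ge1$, there are arbitrarily large integers $N$ such that
$$
P_0\big(T_{(n)}\ge Rn\log N\ \text{ for some }n\in[j,N]\big)\ge1-2^{-j}. \tag{S14}
$$
Moreover, when the condition in (b) fails, this holds with $n=N$.

If the condition in (b) fails, take $t$ with $tS_0(t)/\log t$ large, and set $N=\lfloor t/(R\log t)\rfloor$. Then $RN\log N\le t$ and $NS_0(t)$ is large, which proves the claim. If the condition in (a) fails, use the independent events $\{T_n>Rn\log N\}$. Their probabilities satisfy
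$$
\sum_{n=j}^NS_0(Rn\log N)\ge\frac{\mathbb E_0\min(T,N)}{R\log N}-j,
$$
and the right side is unbounded in $N$.

We construct $G$ recursively, starting from $\varepsilon_0=1$. Given $\varepsilon_{j-1}$, put $R=\max\{1,20/\Psi(\varepsilon_{j-1})\}$. Take a large $N=N_j$ satisfying (S14), and set $\varepsilon_j=N^{-2}$. Spread mass $2^{-j}$ uniformly on $(\varepsilon_j,2\varepsilon_j]$. Spread a mass $w_j\in(0,2^{-j}]$, chosen below, uniformly on $(2\varepsilon_j,\varepsilon_{j-1}]$. The total mass is at most 2. Normalization does not affect the posterior, so we work with the unnormalized measure.

For $N$ large, $\min_{i\le N}T_i\ge N^{-3}$ with probability at least $1-2^{-j}$. On this event, Lemma S2 gives, for $n\le N$ and $\tau\ge2\varepsilon_j$,
$$
\frac{m(\tau)}{\int m\,dG}\le2^j\,e^{-\{A(\tau)-A(2\varepsilon_j)\}}\,\{CN^3(n+T_{(n)})\}^n. \tag{S15}
$$

Let $n=n_j$ be an index provided by (S14), and put $y=T_{(n)}/n\ge R\log N$. For $\tau\ge\varepsilon_{j-1}$ and $x\le T_{(n)}-1$, we have $K_\tau(x)\ge\varepsilon_{j-1}$, while $K_{2\varepsilon_j}\le2/N$. So for $N$ large,
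$$
A(\tau)-A(2\varepsilon_j)\ge\tfrac12\Psi(\varepsilon_{j-1})\,ny .
$$
By (S15),
$$
\Pi_n(\tau>\varepsilon_{j-1})\le2^{j+1}\big\{CN^4(1+y)\,e^{-\Psi(\varepsilon_{j-1})y/2}\big\}^n .
$$
The choice of $R$ gives $N^4\le e^{\Psi(\varepsilon_{j-1})y/5}$. Hence the right side is at most $2^{-j}$ for all $y\ge R\log N$, once $N$ is large.

With $N$ now fixed, choose $w_j$ so small that
$$
w_j2^j\{CN^3(N+T_{(N)})\}^N\le2^{-j}
$$
with probability at least $1-2^{-j}$. On this event, (S15) gives $\Pi_n(2\varepsilon_j<\tau\le\varepsilon_{j-1})\le2^{-j}$.

Altogether, with probability at least $1-3\cdot2^{-j}$,
$$
\Pi_{n_j}(n_j\tau\le2/N_j)\ge1-2^{1-j}.
$$
Since $n_j\ge j$, the Borel–Cantelli lemma and Theorem 5(a) show that the posterior a.s. collapses along $(n_j)$. When the condition in (b) fails, $n_j=N_j$ is nonrandom, so consistency in probability fails as well. ∎

### Proof of Proposition 9

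For $n\ge2$, choose $\varepsilon_n'\in(0,n^{-3}]$ with $G([\varepsilon_n',n^{-3}])>0$. Since $K_{n^{-2}}\le1$, concavity of $\Psi$ gives, for $\tau\ge n^{-2}$,
$$
A(\tau)-A(n^{-3})\ge\Psi'(1)(n^{-2}-n^{-3})(T_{(n)}-1).
$$
For fixed $n$, on the event $T_{\min}\ge n^{-3}$, the bound in Lemma S2 therefore tends to zero as $T_{(n)}\to\infty$, uniformly in $\tau\ge n^{-2}$. So there is a nonrandom $t_n$ such that $T_{\min}\ge n^{-3}$ and $T_{(n)}\ge t_n$ imply $\Pi_n(n\tau>1/n)\le1/n$. Enlarging the $t_n$, we may assume that $t_2\ge1$ and that the gaps $t_{n+1}-t_n$ are increasing and at least one.

Let the all-cause hazard $h_0$ interpolate linearly between $h_0(0)=0$ and the values
$$
h_0(t_n)=\frac1{4n(t_{n+1}-t_n)},\qquad n\ge2 .
$$
Let $\Delta$ be uniform and independent of $T$. The hazard has the stated regularity, and its integral over $[t_n,t_{n+1}]$ lies between $1/(8n)$ and $1/(4n)$. So $P_0$ is a proper law with a bounded density, and $S_0(t_n)\ge cn^{-1/4}$.

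Consequently $P_0(T_{(n)}<t_n)\le\exp(-cn^{3/4})$, and eventually $\Pi_n(n\tau>1/n)\le1/n$. Theorem 5(a) with $M=1/n$ completes the proof. ∎

### Proof of Proposition 10

Given $\theta$, the quantity $A(\tau)$ in (1) is multiplied by $\theta$, and the term of a partition with $k$ blocks is multiplied by $\theta^k$.

Assume $p\le1$ and fix $\eta>0$. Choose $\varepsilon'>0$ with $G([\varepsilon',\varepsilon_\eta])>0$. Restrict attention to $\tau\in[\varepsilon',\varepsilon_\eta]$ and $\theta\in[n^{-2/p},2n^{-2/p}]$, an event of prior probability at least $n^{-C}$ for large $n$.

On this event $\theta A(\tau)\to0$, by (S2) and (S3). For the partition in Lemma S3(d), $\theta^k\ge\exp(-Cn/\log n)$. So eventually the full marginal likelihood is at least $e^{n(\mathcal E-2\eta)}$.

Let $V$ and $\mathcal A_n$ be as in the proof of Theorem 5, and let $\mathcal L_0=\prod_if_0(T_i,\Delta_i)=e^{n\mathcal E+o(n)}$. Hoeffding's inequality and Fubini's theorem give
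$$
\mathbb E_0\big[\mathbf 1_{\mathcal A_n}\,\mathbb E[\mathbf 1_V\mathcal L]/\mathcal L_0\big]\le2e^{-n\xi^2/2}.
$$
Hence eventually $\mathbb E[\mathbf 1_V\mathcal L]\le e^{-n\xi^2/4}\mathcal L_0$. It follows that $\Pi_n(V)\le\exp\{2\eta n-n\xi^2/4+o(n)\}$, which tends to zero for $\eta<\xi^2/8$. ∎
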